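# A Short Proof of the Small-Scale Entropy Inequality for Hybrid Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wegmann (2000) states that sigmoid neuro fuzzy networks (NFN) with bounded weights have larger ε-entropy than neural networks (NN) with equally many hidden nodes. We give a short proof of this inequality for all sufficiently small ε, with his weight constraints but without his conditions on the weight bound and the number of inputs. With $m$ fuzzy nodes and $r$ inputs, the difference is $m(r-1)\log_2(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. The proof compares decay rates at a single choice of weights.

The printed theorem claims the inequality for every ε. We show that this is false: both entropies vanish for large ε, and at intermediate scales the inequality can be reversed.

Keywords: neural networks, neuro fuzzy networks, metric entropy, linear independence

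## 1 Introduction

A hidden node can combine its inputs in two ways. A neural node adds them and applies a sigmoid, while a fuzzy node applies a sigmoid to each input and multiplies the results. It is natural to ask whether a network with both kinds of nodes represents more functions than one with neural nodes alone. The metric entropy of Kolmogorov and Tihomirov (1959) makes the question precise by counting the functions that can be told apart at a given accuracy.

The main theorem of Wegmann (2000, Theorem 38) gives the answer

$$H^{NFN}_\varepsilon>H^{NN}_\varepsilon. \tag{1.1}$$

It assumes that the number $r$ of inputs, the weight bound $\Delta$, a Lipschitz constant $L$ of the sigmoid and an auxiliary constant $K$ satisfy

$$K>\frac54,\qquad r=\Big\lfloor\frac{7}{4K-5}\Big\rfloor+1,\qquad \Delta\ge\frac{8}{L\,(r(4K-5)-7)}. \tag{1.2}$$

The statement needs one correction. It is printed for all $\varepsilon>0$, although it is deduced from bounds (his Theorem 37) that are asserted only for sufficiently small $\varepsilon$. Without this qualification it is false. **We prove (1.1) for all sufficiently small $\varepsilon$, and we do not assume (1.2).**

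The original argument uses a long chain of estimates to construct a net in parameter space, and then identifies the entropy with the logarithm of the size of that net. This yields an upper bound only. A lower bound requires showing that different parameters give well separated functions, and we know of no earlier proof that supplies this step for NFNs. We obtain it by observing that, at one suitable parameter vector, the derivatives of the network can be recombined into functions with pairwise different decay rates. The comparison then reduces to counting parameters, with a few extra lines for a single input. No constants have to be tracked.

The ingredients have a history. Upper bounds through parameter nets appear in White (1992). Sussmann (1992) proved linear independence of sigmoid nodes, and Fukumizu (1996) proved it for the parameter derivatives of an irreducible NN. Recent full rank theorems, proved with complex poles, are due to Bioli et al. (2026) for shallow networks and to Grohs and Trödler (2026) for deep ones. These theorems do not cover product nodes. Deducing independence from growth rates is a classical device, which Zhang (2024) applies systematically to neurons and their derivatives along curves. Passing from full rank to covering numbers is also standard. For entropy lower bounds for ReLU networks, see Ou and Bölcskei (2024) and Deng et al. (2026). Our contribution is a choice of weights and of a curve that treats neural and fuzzy nodes together. None of the cited results is needed in the proofs.

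Section 2 defines the networks. Section 3 contains the entire proof of (1.1). Section 4 explains why the correction is necessary, and Section 5 concludes.

## 2 Neural Networks and Neuro Fuzzy Networks

Fix $\lambda,\Delta>0$ and an integer $r\ge1$. Inputs lie in $I^r=[0,1]^r$, and $\|\cdot\|$ is the supremum norm on $C(I^r)$. The activation function is the sigmoid $\Psi(t)=1/(1+e^{-\lambda t})$. It satisfies

$$0<\Psi<1,\qquad \Psi'=\lambda\Psi(1-\Psi)\le\frac\lambda4,\qquad \Psi(t)\sim e^{\lambda t}\ \text{ as } t\to-\infty, \tag{2.1}$$

where $\sim$ means that the quotient tends to $1$.

**Definition 1** *A neural node and a fuzzy node are, respectively, functions of the form*

$$U(x)=\Psi\Big(b+\sum_{k=1}^r a_kx_k\Big),\qquad\qquad U(x)=\prod_{k=1}^r\Psi(b_k+a_kx_k).$$

*We call the $a_k$ slopes, and $b$ and the $b_k$ thresholds.*

Consider $q=l+m$ nodes $U_1,\dots,U_q$, of which $l\ge1$ are neural and $m\ge0$ are fuzzy. Their slopes and thresholds form a vector $w\in\mathbb R^p$, where $p=l(r+1)+2mr$. The network with parameter vector $\delta=(\beta,w)$ is

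$$F(\delta)=\beta_0+\sum_{j=1}^q\beta_jU_j.$$

The total number of parameters is

$$d=q+1+p=q(r+2)+1+m(r-1). \tag{2.2}$$

Since $F(\delta)(x)$ is smooth in $(\delta,x)$ and $I^r$ is compact, the map $F:\mathbb R^d\to C(I^r)$ is continuously differentiable.

**Definition 2** *Let $G_{l,m}=F(D)$, where*

$$D=\{(\beta,w)\in\mathbb R^{q+1}\times\mathbb R^p:\ \|\beta\|_1\le\Delta,\ \ \|w\|_1\le(l+2m)\Delta\}.$$

*For $l,m\ge1$, the NFN class is $G=G_{l,m}$ and the corresponding NN class is $T=G_{q,0}$.*

These compact sets are Wegmann's $G(\Psi,q,\Delta)$ and $T(\Psi,q,\Delta)$. We include $\beta_0$ in the constraint, as he does in the proof of his Theorem 37. His Definitions 35 and 36 omit it, which would make both entropies infinite.

## 3 The Metric Entropy of Hybrid Networks

### 3.1 Entropy and Dimension

**Definition 3** *For a nonempty compact set $A\subset C(I^r)$, let $N_\varepsilon(A)$ be the least number of sets of diameter at most $2\varepsilon$ that cover $A$. The ε-entropy of $A$ is $H_\varepsilon(A)=\log_2N_\varepsilon(A)$. We write $H_\varepsilon^{NFN}=H_\varepsilon(G)$ and $H_\varepsilon^{NN}=H_\varepsilon(T)$.*

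The following standard lemma reduces the entropy calculation to a question about one point.

**Lemma 4** *Suppose that the $d$ partial derivatives of $F$ at an interior point $\delta^*$ of $D$ are linearly independent in $C(I^r)$. Then there are a cube $Q\subset D$ centered at $\delta^*$ and a constant $c>0$ such that*

$$\|F(\delta)-F(\delta')\|\ge c\,\|\delta-\delta'\|_\infty\qquad\text{for all }\delta,\delta'\in Q. \tag{3.1}$$

*Moreover, $H_\varepsilon(F(D))=d\log_2(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.*

**Proof.** The linear map $J=F'(\delta^*)$ is injective on $\mathbb R^d$, so there is $c>0$ with $\|Jv\|\ge2c\|v\|_\infty$ for all $v$. Choose $Q$ so small that $F'(\delta)-J$ has operator norm at most $c$ on $Q$. The mean value inequality for $F-J$ gives (3.1).

If $Q$ has side $2\tau$, it contains a grid of mesh $3\varepsilon/c$ with at least $(2\tau c/(3\varepsilon))^d$ points. Their images are at least $3\varepsilon$ apart, so each needs its own covering set. Conversely, $F$ is Lipschitz on the compact convex set $D$. Cutting $D$ by cubes whose side is a small fixed multiple of $\varepsilon$ gives $N_\varepsilon(F(D))=O(\varepsilon^{-d})$. ■

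### 3.2 Independence of the Derivatives

**Lemma 5** *There is an interior point $\delta^*$ of $D$ at which the $d$ partial derivatives of $F$ are linearly independent in $C(I^r)$.*

**Proof.** Take $\alpha>0$ and distinct numbers $\alpha_1,\dots,\alpha_q\in(\alpha,2\alpha)$. Set every $\beta_j$ equal to $\alpha$, every threshold equal to $0$, and every slope of node $j$ equal to $\alpha_j/\lambda$. For small $\alpha$ this is an interior point $\delta^*$ of $D$.

Let $V_{jk}$ be the sigmoid factor of $U_j$ that contains $x_k$. For a neural node this means $V_{jk}=U_j$. The derivatives with respect to $\beta_0$ and $\beta_j$ are $1$ and $U_j$. By (2.1), after division by $\lambda\alpha$, the slope derivatives are $x_kU_j(1-V_{jk})$ and the threshold derivatives are $U_j(1-V_{jk})$. Subtract each of the latter from $U_j$. These operations are invertible, so it suffices to prove independence of the $d$ functions in the table below.

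We regard them as functions on $\mathbb R^r$ and put $\sigma=x_1+\dots+x_r$. The last column, which follows from (2.1), gives their asymptotic form when all coordinates tend to $-\infty$.

| Parameter | Function | Asymptotic form |
|---|---|---|
| $\beta_0$ | $1$ | $1$ |
| $\beta_j$ | $U_j$ | $e^{\alpha_j\sigma}$ |
| $k$th slope of node $j$ | $x_kU_j(1-V_{jk})$ | $x_ke^{\alpha_j\sigma}$ |
| threshold of a neural node $j$ | $U_j^2$ | $e^{2\alpha_j\sigma}$ |
| $k$th threshold of a fuzzy node $j$ | $U_jV_{jk}$ | $e^{\alpha_j(\sigma+x_k)}$ |

The $d$ expressions in the last column are distinct. Indeed, the largest coefficient in an exponent is one of the $2q+1$ distinct numbers $0,\alpha_j,2\alpha_j$. It therefore identifies the node, and the expressions belonging to one node visibly differ.

Now follow the curve

$$x=-(t,t^2,\dots,t^r),\qquad t\to\infty.$$

The expressions become $\pm t^ne^{P(t)}$, where $P$ is a polynomial without constant term, and the $d$ pairs $(n,P)$ are distinct. The quotient of any two thus tends to $0$ or to $\infty$ in absolute value. Hence in every nontrivial linear combination of our functions one term dominates all the others, and the combination is not identically zero on $\mathbb R^r$. Being real analytic, it is not identically zero on $I^r$ either. ■

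The last two rows of the table show where the gain arises: a neural node contributes one function there, and a fuzzy node contributes $r$.

### 3.3 The Entropy Comparison

In the following statements, $\varepsilon_0$ and the $O(1)$ terms may depend on $l,m,r,\lambda$ and $\Delta$.

**Theorem 6** *For all integers $l,r\ge1$, $m\ge0$ and all $\lambda,\Delta>0$, with $q=l+m$,*

$$H_\varepsilon(G_{l,m})=\big(q(r+2)+1+m(r-1)\big)\log_2\frac1\varepsilon+O(1)\qquad\text{as }\varepsilon\to0.$$

**Proof.** Combine Lemmas 4 and 5 with (2.2). ■

We can now prove the main result.

**Theorem 7** *For all integers $l,m,r\ge1$ and all $\lambda,\Delta>0$ there is $\varepsilon_0>0$ such that*

$$H_\varepsilon^{NFN}>H_\varepsilon^{NN}\qquad\text{for all }0<\varepsilon<\varepsilon_0.$$

*Furthermore, $H_\varepsilon^{NFN}-H_\varepsilon^{NN}=m(r-1)\log_2(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.*

**Proof.** Theorem 6, applied to $G_{l,m}$ and $G_{q,0}$, gives the formula for the difference. For $r\ge2$ the difference tends to infinity, and the inequality follows.

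For $r=1$ the two kinds of nodes coincide. Since $l+2m\ge q+1$, the class $G$ contains $T$ and also the function $g(x)=\Delta\Psi((q+1)\Delta x)$. Every $f\in T$ satisfies

$$|f'(0)|\le\frac\lambda4\,\|\beta\|_1\|w\|_1\le\frac\lambda4\,q\Delta^2<\frac\lambda4\,(q+1)\Delta^2=g'(0).$$

Thus $g$ lies at a distance $\rho>0$ from the compact set $T$. If $2\varepsilon<\rho$, a covering set that contains $g$ misses $T$. Removing it from a smallest cover of $G$ gives $N_\varepsilon(T)\le N_\varepsilon(G)-1$. ■

## 4 The Range of Validity

This section is not needed for Theorem 7. It relates that theorem to the printed statements.

### 4.1 Explicit Bounds

Put $s_0=1+\Delta L(r+1)$ and $s=s_0+2\Delta Lr(1+2K)$, and let

$$B_\varepsilon(z)=d\log_2\frac{z\Delta}{\varepsilon}+p\log_2(l+2m).$$

For small $\varepsilon$, Wegmann's Theorem 37 asserts $B_\varepsilon(s/2)\le H_\varepsilon(G_{l,m})\le B_\varepsilon(4s)$, with $s_0$ in place of $s$ when $m=0$. Both upper bounds follow from a sharper one that does not involve $K$.

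**Proposition 8** *If $L$ is a Lipschitz constant of $\Psi$ and $0<\varepsilon\le\Delta$, then $H_\varepsilon(G_{l,m})\le B_\varepsilon\big(3(1+L\Delta)\big)$.*

**Proof.** For numbers in $[0,1]$, telescoping gives $|\prod u_k-\prod v_k|\le\sum|u_k-v_k|$. Hence on $D$

$$\|F(\beta,w)-F(\beta',w')\|\le\|\beta-\beta'\|_1+L\Delta\|w-w'\|_1.$$

Let $\eta=\varepsilon/(1+L\Delta)$. In an $n$-dimensional $\ell^1$-ball of radius $R\ge\eta$, take a maximal set of points with mutual distances greater than $\eta$. Every point of the ball is within $\eta$ of this set. Comparing volumes shows that the set has at most $(1+2R/\eta)^n\le(3R/\eta)^n$ elements. Do this for the two balls whose product is $D$. The balls of radius $\varepsilon$ around the images of the resulting pairs cover $G_{l,m}$. ■

Under (1.2) we have $s-8s_0=\Delta L(r(4K-5)-7)-7\ge1$, and so $s/2>4s_0>3(1+L\Delta)$. By Proposition 8, the lower bound $B_\varepsilon(s/2)$ used in the original proof is then false for every $\varepsilon\le\Delta$. An argument for (1.1) therefore cannot go through that bound.

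### 4.2 Large and Intermediate Scales

**Example 9** Every function in $G$ or $T$ has norm at most $\Delta$. For $\varepsilon\ge\Delta$ a single set covers either class, and $H_\varepsilon^{NFN}=H_\varepsilon^{NN}=0$. So there is no choice of parameters for which (1.1) holds at all scales.

Replacing $>$ by $\ge$ does not repair the statement, as the next result shows.

**Proposition 10** *Let $\lambda=l=m=1$, $r\ge2$, $\Delta=5r$ and $\varepsilon=2\Delta\Psi(15)^r$. Then (1.2) holds with $L=1/4$ and $4K-5=7/(r-1)$, but $H_\varepsilon^{NFN}<H_\varepsilon^{NN}$ for all sufficiently large $r$.*

**Proof.** The first two conditions in (1.2) are immediate, and the third reads $5r\ge32(r-1)/7$. Put $h=\log_2(1/\varepsilon)$. As $r\to\infty$, the ratio $h/r$ tends to a positive constant, so $\log r=o(h)$.

We first bound the entropy of $G$ from above. The weights of the fuzzy node have $\ell^1$-norm at most $15r$. Since $\log\Psi$ is increasing and concave, this node is at most $\Psi(15)^r$ on $I^r$. Deleting it changes the network by at most $\varepsilon/2$.

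The remaining $r+3$ parameters lie in $[-3\Delta,3\Delta]$. Rounding them towards zero to multiples of $\eta$ changes the network by at most $(2+\Delta(r+1))\eta$. Choose $\eta$ so that this equals $\varepsilon/2$. Then

$$H_\varepsilon^{NFN}\le(r+3)\log_2(1+6\Delta/\eta)=(1+o(1))\,rh.$$

To bound the entropy of $T$ from below, apply Lemma 5 and (3.1) to the network with one input, two neural nodes and weight bound $1$. Varying only the thresholds gives functions

$$f_{u,v}(t)=\beta_0+\beta_1\Psi(u+a_1t)+\beta_2\Psi(v+a_2t),\qquad |u|,|v|\le\tau,$$

with $\|\beta\|_1\le1$, with $|a_1|+|a_2|+2\tau\le2$, and with

$$\|f_{u,v}-f_{u',v'}\|\ge c\max(|u-u'|,|v-v'|).$$

Here $c,\tau>0$ do not depend on $r$. Substitute

$$t=x_r,\qquad u=\sum_{k<r}u_kx_k,\qquad v=\sum_{k<r}v_kx_k,\qquad\text{where }|u_k|,|v_k|\le\tau.$$

The resulting network has $\|w\|_1\le2r$ and so belongs to $T$. For $k<r$, consider the edge of $I^r$ on which $x_k=1$, $x_r$ is free and all other coordinates vanish. There the network equals $f_{u_k,v_k}(x_r)$. Letting each $u_k$ and $v_k$ run through a grid of mesh $3\varepsilon/c$ therefore gives members of $T$ that are at least $3\varepsilon$ apart. Hence

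$$H_\varepsilon^{NN}\ge2(r-1)\log_2\frac{2\tau c}{3\varepsilon}=(2-o(1))\,rh.$$

For large $r$ this exceeds the upper bound for $H_\varepsilon^{NFN}$. ■

## 5 Summary and Conclusion

For the sigmoid classes of Definition 2, an NFN has strictly larger entropy than the corresponding NN at all sufficiently small scales, for every weight bound and every number of inputs. With at least two inputs, the reason is that each fuzzy node has $r-1$ additional parameters, and the decay rates in Lemma 5 show that none of them is redundant. With one input, the gain comes only from the larger weight budget.

We have not computed the threshold $\varepsilon_0$. Proposition 10 shows that, even under (1.2), it may have to be exponentially small in the number of inputs. Its precise size is a question for further work.
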